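# Minimax Weighted Behavioral Cloning: The Price of Learning Control Policies from Poisoned Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral cloning (BC) fits a controller to logged trajectories, and a small verified reference set is a natural defense when the log may be poisoned. The existing guarantee for this defense, however, is conditional on learning the ratio of clean to contaminated densities. This paper determines the minimax risk of the problem for finite policy classes, unknown dynamics, and every contamination rate $\alpha<1$. Up to constants, the risk is that of an oracle who knows which trajectories are clean, plus a price of poisoning. For large policy classes and $M$ reference trajectories of length $T$, the price is the sum of the $M\log\frac1{1-\alpha}$ longest relaxation times of the expert's closed loop, divided by $MT$. It does not depend on the size of the class. In particular, a single verified trajectory suffices for a stationary, rapidly mixing closed loop. The bound is attained by BC with binary trajectory weights, without knowledge of the dynamics, and it holds on instances where the density ratio cannot be estimated.

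## I. Introduction

Controllers for robots, vehicles, and industrial plants are increasingly fitted to logs of expert operation. These logs are hard to audit, and faults or attacks may have replaced much of their content. An engineer can usually vouch for a few trajectories, but too few to train a rich policy. The log alone is ambiguous once half of it may be forged. The question is what the two sources can achieve together.

This paper answers that question up to constant factors. Suppose there are at most $2^D$ candidate policies, $M$ verified trajectories, and $N$ logged trajectories, each poisoned with probability $\alpha$. Put $n=(1-\alpha)N$ and $\lambda=\log\frac1{1-\alpha}$. Let $\Gamma(x)$ be the sum of the $x$ longest relaxation times of the expert's closed loop, each capped at the trajectory length $T$. The minimax per-step imitation error is of order $\min\{1,\mathcal R\}$, where

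$$
\mathcal R=\underbrace{\frac{\Gamma(D)}{(M+n)T}}_{\text{oracle risk}}+\underbrace{\frac{\Gamma(\min\{D,M\lambda\})}{MT}}_{\text{price of poisoning}}. \tag{1}
$$

The key idea is that a poisoned log can anticipate the reference set even when it cannot identify the expert. From the log alone we build a shortlist of $e^{O(1+M\lambda)}$ policies. One of them is likely to fit the still unseen reference set as well as a policy trained on clean data. Each verified trajectory therefore has to supply only about $\lambda$ nats.

The closest work is that of Karpoora Sundara Pandian and Baheri [1], whose model we adopt. They weight trajectories by a learned density ratio and seek guarantees that do not depend on $\alpha$. Our results differ in three ways: (i) their bound contains the discriminator's error as an unquantified term, whereas (1) is explicit in $M$; (ii) that term can stay constant where (1) is small; and (iii) some dependence on $\alpha$ is unavoidable even with an unlimited log, and (1) gives its order.

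**Contributions.**

- We reduce imitation from poisoned data to clean-data generalization over $e^{O(1+M\lambda)}$ policies. The reduction holds for arbitrary state processes, Markov or not (Theorems 1 and 2).
- We prove the upper bound (1) without assuming mixing, ergodicity, or reversibility (Theorem 3).
- We prove a matching lower bound for all sample sizes, contamination rates, and sequences of relaxation times (Theorem 4).

## II. Related Work

**Imitation Learning and Behavioral Cloning.** Minimax rates with clean demonstrations are studied in [2], [3]. Our lower bound uses rarely visited states in the manner of [2]. Discriminator weights are applied to supplementary demonstrations in [4], [5]. Liu et al. [6] tolerate arbitrary corruption of fewer than half of the samples. Our pairwise score is the $\rho$-test of Baraud and Birgé [7], which was brought to imitation learning in [8].

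**Semi-Verified Learning.** Charikar, Steinhardt, and Valiant [9] introduced the semi-verified model and the strategy of decoding a list and then selecting from it with trusted data. Chen et al. [10] reach high accuracy for Gaussian means by enlarging the list, using Gaussian isoperimetry. Batches of independent samples are treated in [11], [12] for a corrupted minority, and in [13] for linear regression with a corrupted majority. These results do not cover general policy classes or dependent samples. Hiding many hypotheses in one contaminated law is a known lower-bound device; see, e.g., [14].

**Learning from Markov Data.** Standard concentration bounds charge every unit of complexity the slowest relaxation time [15]. Shekhtman et al. [16] avoid this for regular parametric models, and Koehler, Lee, and Vuong [17] use higher-order spectral gaps for sampling. The clean-data estimate we need (Lemmas 2 and 3) is proved in full. It combines the Donsker–Varadhan relation between entropy and Dirichlet forms [18] with chained mutual-information bounds [19]–[21].

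## III. Methodology

### A. Problem Formulation

States and actions lie in standard Borel spaces, and the dynamics are unknown. The learner is given a class $\Pi$ of Markov policies with $|\Pi|\le 2^D$, where $D\ge1$ is an integer. An expert $\pi^\star$ generates trajectories $\tau=(s_1,a_1,\dots,s_T,a_T)$ with law $p_{\rm clean}$. The log $\mathcal D$ consists of $N$ independent draws from

$$
p=(1-\alpha)p_{\rm clean}+\alpha p_{\rm bad},\qquad 0\le\alpha<1,
$$

where $p_{\rm bad}$ is arbitrary. The reference set $\mathcal D_{\rm ref}$ consists of $M\ge1$ further independent draws from $p_{\rm clean}$. We write $\beta=1-\alpha$. The learner knows $\alpha$, or an upper bound that it uses in place of $\alpha$; Section V-D removes this requirement.

Let $\mu_t$ be the clean law of $s_t$, and let $\mu=\frac1T\sum_t\mu_t$. With $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the clean risk is

$$
R(\pi)=\int h^2\big(\pi^\star(\cdot|s),\pi(\cdot|s)\big)\,\mu(ds)\in[0,2].
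$$

Logarithms are natural, and we use $h^2\le{\rm KL}$ throughout.

### B. Relaxation Times

Let $K$ be the state transition kernel under $\pi^\star$. We allow two kinds of data.

- **Continuing:** trajectories are windows of stationary operation, so $\mu_1K=\mu_1$.
- **Episodic:** the state includes the time index and $\mu_1$ is arbitrary. We define $K$ to restart from $\mu_1$ after step $T$.

In both cases $\mu K=\mu$. Every finite-horizon Markov decision process (MDP) can be written in the episodic form. For $f\in L^2(\mu)$, let

$$
\mathcal E(f)=\max_{1\le u\le T}\frac1{2u}\iint (f(s)-f(s'))^2\,\mu(ds)K^u(s,ds').
$$

The **$j$-th relaxation time** $\kappa_j$ is the least integer $k\in\{1,\dots,T\}$ for which some subspace $V\subset L^2(\mu)$, containing the constants and of dimension at most $j$, satisfies

$$
{\rm dist}(f,V)^2\le k\,\mathcal E(f)\quad\text{for all } f\in L^2(\mu).
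$$

If there is no such $k$, set $\kappa_j=T$. For a finite reversible chain with eigenvalues $1=e_0\ge e_1\ge\cdots$, this gives the usual quantity $\kappa_j=\min\{T,\lceil 1/(1-e_j)\rceil\}$.

For real $x\ge0$, define $\Gamma(x)=\int_0^x\kappa_{\lceil y\rceil}\,dy$. Since $\kappa_j$ is nonincreasing, $\Gamma(cx)\le c\,\Gamma(x)$ for $c\ge1$.

### C. Weighted Behavioral Cloning Objective

A weight vector $w$ defines the policy

$$
\pi_w\in\arg\min_{\pi\in\Pi}\sum_i w_i\sum_{t=1}^T-\log\pi\big(a^{(i)}_t\big|s^{(i)}_t\big). \tag{2}
$$

Densities are taken with respect to a common dominating kernel, and terms of zero weight are omitted. Two policies are compared on a trajectory by the antisymmetric score

$$
\Psi_\tau(\pi,\pi')=\sum_{t=1}^T\frac{\sqrt{\pi(a_t|s_t)}-\sqrt{\pi'(a_t|s_t)}}{\sqrt{\pi(a_t|s_t)}+\sqrt{\pi'(a_t|s_t)}},
$$

with $0/0=0$. On a set of trajectories, $\Psi$ denotes the sum of their scores. The **winner** of a list $\mathcal L$ is a policy $\pi\in\mathcal L$ minimizing $\max_{\pi'\in\mathcal L}\Psi(\pi',\pi)$.

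### D. Weight Selection

Given candidates $\pi_1,\dots,\pi_J$, the **table** of a trajectory $\tau$ is the $J\times J$ matrix with entries $M\Psi_\tau(\pi_j,\pi_k)$, rounded toward zero to integers. Tables lie in the finite set of antisymmetric integer matrices with entries in $[-MT,MT]$. Index $j$ **beats** $k$ on $M$ tables if their $(j,k)$ entries have a positive sum.

The **shortlist rule** is the randomized map from tables to lists that minimizes the worst-case probability in Theorem 1 below. It solves a finite-dimensional convex program that does not involve the dynamics.

> **Algorithm 1: Minimax Weighted Behavioral Cloning**
>
> **Require:** $\mathcal D$, $\mathcal D_{\rm ref}$, $\Pi$, $\alpha$, and $\eta\in(0,1/10]$, with $n\ge 12M/\eta$.
>
> **Parameters:** $N_1=\lfloor N/2\rfloor$, $N_2=N-N_1$, $r=\lfloor\beta N_1/4\rfloor$, $J=\lceil \eta^{-1}e^{n\lambda/\eta}\rceil$, $d_*=\eta^{-1}\big(1+3M\lambda+\frac{4M}{n}\log J\big)$, and $L=\lfloor e^{d_*}\rfloor$.
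>
> **Stage 1: Propose weights.** Split $\mathcal D$ into parts $\mathcal D_1,\mathcal D_2$ of sizes $N_1,N_2$. Draw $J$ independent uniform $r$-subsets of $\mathcal D_1$. Use their indicators as weights in (2) to obtain $\pi_1,\dots,\pi_J$.
>
> **Stage 2: Shortlist.** Apply the shortlist rule to the tables of $\mathcal D_2$ to obtain a list $\mathcal L$ of $L$ candidates, with repetitions allowed.
>
> **Stage 3: Select.** Return the winner $\hat\pi$ of $\mathcal L$ on $\mathcal D_{\rm ref}$.

As in [1], the algorithm uses the reference set only to choose weights. It is not computationally efficient.

### E. Data Poisoning Instances

The lower bound uses the following family. Fix integers $T\ge\bar\kappa_1\ge\bar\kappa_2\ge\cdots\ge1$, and define $\bar\Gamma$ from them as above. The states are $0,\dots,D$ and the actions are $0,1$. For $v\in\{0,1\}^D$, the policy $\pi_v$ plays $0$ at state $0$ and $v_j$ at state $j\ge1$.

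Choose $b\le D$ and $\epsilon>0$ with $z:=\epsilon\bar\Gamma(b)/T\le1/2$. Call the states $1,\dots,b$ **traps**. Set $\mu(j)=\epsilon\bar\kappa_j/T$ on traps, $\mu(0)=1-z$, and $\bar\kappa_0=1$. The chain starts from $\mu$ and ignores the actions. At state $i$ it **refreshes** with probability $1/\bar\kappa_i$, moving to a draw from $q(j)\propto\mu(j)/\bar\kappa_j$. Otherwise it stays at $i$. This chain is reversible with stationary law $\mu$.

Let $p_v$ be the trajectory law under $\pi_v$. We use two attacks.

- **Idle poisoning:** $p_{\rm bad}$ is the point mass on the trajectory that stays at state $0$ and plays $0$.
- **Envelope poisoning:** $p$ is the normalized envelope $\max_vp_v/S$, where $S=\sum_\tau\max_vp_v(\tau)$ is the Shtarkov sum [22]. If $S\le1/\beta$, then $p\ge\beta p_v$ for all $v$. The same $p$ is then a valid contaminated law for every expert.

## IV. Main Theoretical Results

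**Assumptions.** (A1) *Realizability:* $\pi^\star\in\Pi$, and on clean trajectories $a_t\sim\pi^\star(\cdot|s_t)$ given the past. (A2) *Markov dynamics:* the clean states form a continuing or episodic Markov chain as in Section III-B.

Theorem 1 uses neither assumption, and Theorem 2 uses only (A1). Below, $C$ denotes absolute constants. The constants $C_\eta$ and $C_\delta$ are at most polynomial in $1/\eta$ and $1/\delta$ and depend on nothing else.

### A. Reduction to Clean Data

**Theorem 1 (Anticipating the reference set).** *Let $\mathcal Y$ be finite. Suppose each element of $\mathcal Y^M$ determines a relation "beats" on $[J]$ in which no index beats itself and no two indices beat each other. For all $L,N_2\ge1$, there is a randomized rule $\mathcal L:\mathcal Y^{N_2}\to[J]^L$ with the following property. For every $j\in[J]$ and all laws $p_0,p_1$ on $\mathcal Y$ with $p_1\ge\beta p_0$, independent samples $X\sim p_1^{\otimes N_2}$ and $Y\sim p_0^{\otimes M}$ satisfy*

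$$
\Pr\big(j\text{ beats every member of }\mathcal L(X)\text{ on }Y\big)\le\frac{M\big(3\lambda+\frac{2\log J}{\beta N_2}\big)+\log2}{\log(L+1)}. \tag{T1}
$$

*Proof.* **Step 1: a comparison of divergences.** We claim that $p_1\ge\beta p_0$ implies, for every law $q$,

$$
{\rm KL}(p_0\|q)\le3\lambda+\tfrac2\beta\,{\rm KL}(p_1\|q). \tag{3}
$$

We may assume $\alpha>0$ and $I:={\rm KL}(p_1\|q)<\infty$. Let $y=p_1/q$ and $\phi(y)=y\log y-y+1\ge0$. Then $I=\mathbb E_q\phi(y)$ and ${\rm KL}(p_0\|q)\le\lambda+\mathbb E_{p_0}\log y$. Both $y(\log y-1)_+$ and $y(\log\frac1y-1)_+$ are at most $\phi(y)$, the second because $2y\log\frac1y\le1$.

If $\beta\le1/2$, then

$$
\mathbb E_{p_0}\log y\le1+\beta^{-1}\mathbb E_{p_1}(\log y-1)_+\le2\lambda+I/\beta .
$$

If $\beta>1/2$, write $p_1=\beta p_0+\alpha p_2$. Then

$$
\beta\,\mathbb E_{p_0}\log y=I+\alpha\,\mathbb E_{p_2}\log\tfrac1y\le I+\alpha+\mathbb E_{p_1}\big(\log\tfrac1y-1\big)_+\le2I+\alpha,
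$$

and $\alpha/\beta\le2\lambda$. This proves (3).

**Step 2: the reference set adds little information.** Draw $(j,p_0,p_1)$ from a finitely supported prior on admissible triples, and then draw $X$ and $Y$. Fix $0\le i<N_2$ and $m\le M$, and let $\mathcal G=(X_{\le i},Y_{<m})$.

Given $(j,\mathcal G)$, the laws of $Y_m$ and $X_{i+1}$ are $\bar p_0=\mathbb E[p_0|j,\mathcal G]$ and $\bar p_1=\mathbb E[p_1|j,\mathcal G]$. Conditional expectation preserves order, so $\bar p_1\ge\beta\bar p_0$. Applying (3) with $q=\mathbb E[p_1|\mathcal G]$ gives

$$
I(j;Y_m|\mathcal G)\le\mathbb E\,{\rm KL}(\bar p_0\|q)\le3\lambda+\tfrac2\beta\, I(j;X_{i+1}|\mathcal G).
$$

For fixed $m$, the informations on the right sum over $i$ to $I(j;X|Y_{<m})\le\log J$. Sum over $m$ and average over $i$. It follows that some $i$ satisfies

$$
I(j;Y|X_{\le i})\le M\Big(3\lambda+\frac{2\log J}{\beta N_2}\Big). \tag{4}
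$$

**Step 3: a rule for this prior.** For this $i$, let $\mathcal L$ consist of $L$ independent draws from the posterior of $j$ given $X_{\le i}$. Let $E$ be the event in (T1), and let $\mathbb Q_1$ be the law of $(X_{\le i},j,\mathcal L,Y)$. Let $\mathbb Q_0$ be the law obtained by redrawing $Y$ from its distribution given $X_{\le i}$ alone. Then ${\rm KL}(\mathbb Q_1\|\mathbb Q_0)=I(j;Y|X_{\le i})$.

Under $\mathbb Q_0$, the index $j$ and the $L$ list entries are exchangeable given $(X_{\le i},Y)$. At most one of these $L+1$ entries beats all the others, so $\mathbb Q_0(E)\le1/(L+1)$. Data processing gives

$$
\mathbb Q_1(E)\log(L+1)\le{\rm KL}(\mathbb Q_1\|\mathbb Q_0)+\log2 .
$$

With (4), this proves (T1) on average over the prior.

**Step 4: one rule for all instances.** Randomized rules form a compact convex subset of a Euclidean space, and the probability in (T1) is affine in the rule. By Step 3 and von Neumann's minimax theorem, every finite family of triples admits one rule satisfying (T1) for all its members. By the finite intersection property, one rule satisfies (T1) for every triple. ∎

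*Remark.* A group of $M$ logged trajectories is entirely clean with probability only $\beta^M$. Step 2 avoids waiting for such a group by comparing one reference trajectory with one logged trajectory at a time.

The next lemma collects standard likelihood estimates; compare [3], [7]. For $m$ clean trajectories, let $\hat R(\pi)$ be the sum of $h^2(\pi^\star(\cdot|s),\pi(\cdot|s))$ over their $mT$ states.

**Lemma 1 (Error on visited states).** *Under (A1):*

*(a) With probability at least $1-\eta$, the unweighted BC policy satisfies $\hat R\le2\log(|\Pi|/\eta)$.*

*(b) For fixed $\pi,\pi'$ and $x>0$, with probability at least $1-e^{-x}$,*

$$
16\Psi(\pi,\pi')\le21\hat R(\pi')-\hat R(\pi)+256x. \tag{5}
$$

*(c) If (5) holds for all ordered pairs in $\mathcal L$, the winner satisfies $\hat R(\hat\pi)\le42\min_{\pi\in\mathcal L}\hat R(\pi)+512x$.*

*Proof.* (a) Given the past and the current state, $\sqrt{\pi/\pi^\star}$ has mean $1-h^2/2\le e^{-h^2/2}$. Hence $e^{\hat R(\pi)/2}\prod\sqrt{\pi/\pi^\star}$ has mean at most $1$. Apply Markov's inequality and a union bound. The product is at least $1$ at the BC policy.

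(b) Fix a state. Put $f=\sqrt\pi$, $f'=\sqrt{\pi'}$, $\bar f=(f+f')/2$, and $g=\sqrt{\pi^\star}$. Let $A=\|g-f\|^2$ and $B=\|g-f'\|^2$. The one-step score $\psi$ satisfies $|\psi|\le1$ and $\bar f\psi=(f-f')/2$. Therefore

$$
\mathbb E\psi=\int(g-\bar f)^2\psi+\tfrac12(B-A)\le\tfrac14\big(\sqrt A+\sqrt B\big)^2+\tfrac12(B-A)\le\tfrac54B-\tfrac18A,
$$

$$
\mathbb E\psi^2\le2\|g-\bar f\|^2+\tfrac12\|f-f'\|^2=A+B.
$$

Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\psi/16}\le e^{(21B-A)/256}$. Markov's inequality for the resulting supermartingale gives (5).

(c) For any $\pi\in\mathcal L$, the definition of the winner and (5) give

$$
16\Psi(\pi,\hat\pi)\le16\max_{\pi'\in\mathcal L}\Psi(\pi',\pi)\le21\hat R(\pi)+256x .
$$

Add this to (5) for the pair $(\hat\pi,\pi)$ and use antisymmetry. ∎

Let $\hat\mu$ be the empirical state distribution of $m$ clean trajectories. Call $G(m,d)\ge d/(mT)$ a **clean generalization bound** if the following holds for all $m,d\ge1$. For every fixed family of at most $e^d$ functions with values in $[0,2]$, with probability at least $1-\eta$,

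$$
\mu(f)\le2\hat\mu(f)+G(m,d)\quad\text{for all } f \text{ in the family}. \tag{6}
$$

By Lemma 1(a), BC on $m$ clean trajectories then satisfies

$$
R\le C_\eta\, G(m,D)\quad\text{with probability at least }1-2\eta. \tag{7}
$$

**Theorem 2 (Reduction to clean data).** *Assume (A1), and let $G$ be any clean generalization bound. In Algorithm 1, $r\ge n/24$ and $d_*\le C_\eta(1+M\lambda)$. With probability at least $1-9\eta$, its output satisfies*

$$
R(\hat\pi)\le C_\eta\big[G(r,D)+G(M,d_*)\big]. \tag{T2}
$$

*Proof.* We have $\beta N_1\ge n/3\ge4/\eta$, so $n/24\le r\le n/8$. The bound on $d_*$ follows from $\log J\le n\lambda/\eta+\log(2/\eta)$ and $M\le n$.

**Step 1: some candidate is trained on clean data.** Attach to each logged trajectory its latent label, clean or poisoned. Let $N_c$ count the clean ones in $\mathcal D_1$. By the Chebyshev and Markov inequalities, with probability at least $1-2\eta$,

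$$
N_c\ge\beta N_1/2\quad\text{and}\quad N_1-N_c\le\alpha N_1/\eta .
$$

On this event, a uniform $r$-subset is entirely clean with probability at least

$$
\Big(1+\frac{N_1-N_c}{N_c-r}\Big)^{-r}\ge\Big(1+\frac{4\alpha}{\eta\beta}\Big)^{-r}\ge\Big(1+\frac\alpha\beta\Big)^{-4r/\eta}\ge e^{-n\lambda/\eta}.
$$

So none of the $J$ subsets is clean with probability at most $e^{-1/\eta}\le\eta$.

Let $j^*$ index the first clean subset. It is determined by the labels and the random subsets, so its members are $r$ independent clean trajectories. By (7), with total failure probability at most $5\eta$, the index $j^*$ exists and $R(\pi_{j^*})\le C_\eta G(r,D)$.

**Step 2: the shortlist ties that candidate.** Condition on everything in Step 1. The law of a logged table is at least $\beta$ times the law of a clean table. Also $\beta N_2\ge n/2$ and $\log(L+1)\ge d_*$. By Theorem 1, except with probability $\eta$, the list contains some $\pi_k$ that $j^*$ does not beat on the reference set. Each table entry has rounding error below $1$, so

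$$
\Psi(\pi_k,\pi_{j^*})\ge-1. \tag{8}
$$

**Step 3: selection.** The list and $\pi_{j^*}$ are independent of $\mathcal D_{\rm ref}$. Put $x=\log((L+1)^2/\eta)\le4d_*$. On the reference set, each of the following fails with probability at most $\eta$:

- inequality (5) for all ordered pairs in $\mathcal L\cup\{\pi_{j^*}\}$;
- the Markov bound $\hat R(\pi_{j^*})\le MT\,R(\pi_{j^*})/\eta$;
- inequality (6) for the functions $s\mapsto h^2(\pi^\star(\cdot|s),\pi(\cdot|s))$, $\pi\in\mathcal L$.

By (5) and (8), $\hat R(\pi_k)\le21\hat R(\pi_{j^*})+256x+16$. Lemma 1(c) and (6) now give

$$
R(\hat\pi)\le\frac{2\hat R(\hat\pi)}{MT}+G(M,d_*)\le\frac C\eta R(\pi_{j^*})+\frac{Cd_*}{MT}+G(M,d_*).
$$

This implies (T2). ∎

### B. The Upper Bound

It remains to bound $G$. Norms and distances below are in $L^2(\mu)$.

**Lemma 2 (One trajectory).** *Assume (A2). There are subspaces $V_j\ni1$ with $\dim V_j\le j$ for which the following holds. Let $Q$ be a law on state paths whose divergence from the clean path law is $I<\infty$. Let $\nu$ be its time-averaged marginal, and let $g=\sqrt{d\nu/d\mu}$. Then*

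$$
{\rm dist}(g,V_j)^2\le4\kappa_jI/T\quad\text{and}\quad\|g-1\|^2\le8\kappa_1I/T .
$$

*Proof.* Let $\nu_t$ be the law of $s_t$ under $Q$, and let $g_t=\sqrt{d\nu_t/d\mu_t}$. Write $I_t$ and $I_{t,t'}$ for the divergences of the one-time and two-time marginals. Let $\rho$ be the density of the two-time marginal of $Q$ relative to the clean one. By $h^2\le{\rm KL}$, under the clean law,

$$
\mathbb E\big(\sqrt\rho-g_t(s_t)\big)^2\le I_{t,t'}-I_t,\qquad\mathbb E\big(\sqrt\rho-g_{t'}(s_{t'})\big)^2\le I_{t,t'}-I_{t'} .
$$

Take times $t_0<\dots<t_k$. The clean process at these times is Markov. The chain rule and convexity of KL therefore give $I_{t_0}+\sum_i(I_{t_i,t_{i+1}}-I_{t_i})\le I$. The left side also equals $I_{t_k}+\sum_i(I_{t_i,t_{i+1}}-I_{t_{i+1}})$. Hence

$$
\sum_i\mathbb E\big(g_{t_i}(s_{t_i})-g_{t_{i+1}}(s_{t_{i+1}})\big)^2\le4I. \tag{9}
$$

Fix a lag $u\le T$, and let $\oplus$ denote addition modulo $T$. Then

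$$
\iint(g(s)-g(s'))^2\mu(ds)K^u(s,ds')\le\frac1T\sum_{t=1}^T\iint\big(g_t(s)-g_{t\oplus u}(s')\big)^2\mu_t(ds)K^u(s,ds').
$$

In the episodic case this is an identity. In the continuing case $g^2=\frac1T\sum_tg_t^2$, and it is the triangle inequality in $\mathbb R^T$.

Apply (9) to each residue class modulo $u$. The terms with $t+u\le T$ sum to at most $4uI$. Each of the other $u$ terms is at most $2h^2(\nu_t,\mu_t)+2h^2(\nu_{t\oplus u},\mu_{t\oplus u})\le4I$. Thus $\mathcal E(g)\le4I/T$.

If $\kappa_j<T$, take $V_j$ from the definition of $\kappa_j$. If $\kappa_j=T$, take the constants and use $\|g-1\|^2\le I$. This proves the first claim. For the second, $0\le\mu(g)\le1$ gives

$$
\|g-1\|^2=2(1-\mu(g))\le2(1-\mu(g)^2)=2\,{\rm dist}(g,V_1)^2. \qquad ∎
$$

**Lemma 3 (Many trajectories).** *Under (A2), $G(m,d)=C\,\Gamma(d)/(\eta mT)$ is a clean generalization bound.*

*Proof.* Let $Z$ denote the $m$ state paths, and put $\varepsilon=1/(mT)$. Add the zero function to the family. Let $U_0$ index a maximizer of $\mu(f)-2\hat\mu(f)$, so that $I(U_0;Z)\le2d$. For a random variable $U$, write $\nu_U=\mathbb E[\hat\mu|U]$ and $g_U=\sqrt{d\nu_U/d\mu}$.

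Since $1\le2g^2+2(1-g)^2$, every $f$ with values in $[0,2]$ satisfies $\mu(f)\le2\nu_U(f)+4\|g_U-1\|^2$. Also $\mathbb E\,\nu_{U_0}(f_{U_0})=\mathbb E\,\hat\mu(f_{U_0})$. The maximum is nonnegative, so by Markov's inequality it suffices to show

$$
\mathbb E\|g_{U_0}-1\|^2\le C\varepsilon\,\Gamma(d). \tag{10}
$$

We erase $U_0$ gradually, one time scale at a time.

**Step 1: scales.** For $\ell\ge0$, let $k_\ell=2^\ell\kappa_{\lceil d\rceil}$ and $c_\ell=\#\{j:\kappa_j>k_\ell\}$. Only indices $j<\lceil d\rceil$ are counted. Summing a geometric series for each of them gives

$$
\sum_\ell k_\ell c_\ell\le2\Gamma(d). \tag{11}
$$

Let $E_\ell=V_{c_\ell+1}$ if $c_\ell\ge1$, and $E_\ell=\{0\}$ otherwise. Then $\dim E_\ell\le2c_\ell$. Put $W_\ell=\sum_{i\ge\ell}E_i$, which is $\{0\}$ for large $\ell$.

Given $U$, let $Q_U$ be the average of the conditional laws of the $m$ paths. The paths are independent, so the expected divergence of $Q_U$ from the clean law is at most $I(U;Z)/m$. Lemma 2 yields

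$$
\mathbb E\,{\rm dist}(g_U-1,W_\ell)^2\le8\varepsilon k_\ell\, I(U;Z). \tag{12}
$$

Define recursively

$$
U_{\ell+1}={\rm Proj}_{W_\ell}(g_{U_\ell}-1)+\sqrt{\varepsilon k_\ell}\,\xi_\ell,
$$

where $\xi_\ell$ is an independent standard Gaussian vector in $W_\ell$. Let $I_\ell=I(U_\ell;Z)$. For large $\ell$, $U_\ell$ is constant and $I_\ell=0$.

**Step 2: information decreases.** Decompose $W_\ell$ into the orthogonal layers $W_i\ominus W_{i+1}$, $i\ge\ell$. Layer $i$ has dimension at most $2c_i$. By (12), the projection of $g_{U_\ell}-1$ onto it has mean square at most $8\varepsilon k_{i+1}I_\ell$.

A Gaussian channel carries at most $\frac12\log(1+y)$ nats per coordinate, where $y$ is that coordinate's signal-to-noise ratio. On layer $i$, use $\log(1+y)\le\log A+y/A$ with $A=4^{i-\ell+3}$. This gives

$$
I_{\ell+1}\le\sum_{i\ge\ell}\Big[c_i(i-\ell+3)\log4+\frac{8k_{i+1}I_\ell}{2\cdot4^{i-\ell+3}k_\ell}\Big]=\frac{I_\ell}4+\log4\sum_{i\ge\ell}(i-\ell+3)c_i .
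$$

Multiply by $k_{\ell+1}$ and sum over $\ell$, using $\sum_{a\ge0}2^{-a}(a+3)=8$. For $\Sigma=\sum_\ell k_\ell I_\ell$ we obtain

$$
\Sigma\le k_0I_0+\tfrac12\Sigma+16\log4\sum_ik_ic_i .
$$

Since $k_0I_0\le2\Gamma(d)$, (11) gives $\Sigma\le96\,\Gamma(d)$.

**Step 3: the losses add.** Let $\varphi(x)=(x-1)^2/(x+1)$ for $x\ge0$. It is convex, and $\varphi(x)\ge(\sqrt x-1)^2$. Its Bregman divergence satisfies

$$
\varphi(x)-\varphi(y)-\varphi'(y)(x-y)=\frac{4(x-y)^2}{(x+1)(y+1)^2}\le4\big(\sqrt x-\sqrt y\big)^2,
$$

because $(\sqrt x+\sqrt y)^2\le(x+1)(y+1)$.

Put $\Delta_\ell=\mathbb E\,\mu(\varphi(g_{U_\ell}^2))$. Since $Z\to U_\ell\to U_{\ell+1}$ is a Markov chain, $g_{U_{\ell+1}}^2=\mathbb E[g_{U_\ell}^2|U_{\ell+1}]$. Thus $\Delta_\ell-\Delta_{\ell+1}$ is the expected Bregman divergence of $g^2_{U_\ell}$ from its conditional mean. The conditional mean minimizes this quantity among functions of $U_{\ell+1}$. Comparing with $(1+U_{\ell+1})^2$ and using (12),

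$$
\Delta_\ell-\Delta_{\ell+1}\le4\,\mathbb E\|g_{U_\ell}-1-U_{\ell+1}\|^2\le4\varepsilon k_\ell\Big(8I_\ell+2\sum_{i\ge\ell}c_i\Big).
$$

For large $\ell$, $\Delta_\ell=0$. Summing gives $\Delta_0\le4\varepsilon\big(8\Sigma+4\sum_ik_ic_i\big)\le C\varepsilon\Gamma(d)$, which proves (10). ∎

**Theorem 3 (Clean risk of the learned policy).** *For every $\delta\in(0,1)$ there is a learner, given only $\Pi$, $\alpha$, $\delta$, and the data, with the following guarantee. Under (A1)–(A2), for every $p_{\rm bad}$, with probability at least $1-\delta$,*

$$
R(\hat\pi)\le C_\delta\left[\frac{\Gamma(D)}{(M+n)T}+\frac{\Gamma(\min\{D,M\lambda\})}{MT}\right]. \tag{T3}
$$

*Proof.* Set $\eta=\delta/10$ and take $G$ from Lemma 3. There are three cases.

(i) Suppose $n\le24M/\eta$ or $M\lambda\ge D$. Run BC on $\mathcal D_{\rm ref}$. By (7), its risk is at most $C_\eta\Gamma(D)/(MT)$, which implies (T3).

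(ii) Otherwise, suppose $M\lambda\ge\eta$. Run Algorithm 1. Here $d_*\le C_\eta M\lambda$, $M\lambda<D$, and $r\ge(M+n)/48$. So (T2) implies (T3).

(iii) In the remaining case, $n>24M/\eta$ and $M\lambda<\eta$. Let $M'=\lfloor\min\{\eta/\lambda,\eta n/24\}\rfloor\ge1$, with $\eta/0=\infty$. Remove $M'$ trajectories from $\mathcal D$ and use them as the reference set. They are all clean with probability at least $1-M'\alpha\ge1-\eta$.

At least half of the log remains, so Algorithm 1 applies, now with $d_*\le C_\eta$. The first term of (T2) is bounded as in (ii). The second is at most

$$
\frac{C_\eta\kappa_1}{M'T}\le \frac{C_\eta\kappa_1}{T}\Big(\lambda+\frac1n\Big).
$$

Since $M\lambda<1$, we have $\kappa_1\lambda=\Gamma(M\lambda)/M$. Also $\kappa_1\le\Gamma(D)$ and $n\ge M$. This gives (T3). ∎

### C. The Lower Bound

**Theorem 4 (Matching lower bound).** *Fix $D,M,N,T,\alpha$ and integers $T\ge\bar\kappa_1\ge\bar\kappa_2\ge\cdots\ge1$. Let $\bar{\mathcal R}$ be (1) with $\bar\Gamma$ in place of $\Gamma$. There is a continuing MDP with $\kappa_j\le\bar\kappa_j$ for all $j$, and a class of $2^D$ deterministic policies, for which the following holds. For every learner, even one that knows the dynamics and may leave $\Pi$, some expert and some $p_{\rm bad}$ give*

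$$
\Pr\Big(R(\hat\pi)\ge\tfrac1{256}\min\{1,\bar{\mathcal R}\}\Big)\ge\tfrac14. \tag{T4}
$$

*Proof.* We use the instances of Section III-E.

**Step 1: relaxation times.** The lag-one term of $\mathcal E(f)$ equals $\sum_i\frac{\mu(i)}{\bar\kappa_i}(f(i)-q(f))^2$. Let $V$ be spanned by the constants and the indicators of the traps $i<j$. Then

$$
{\rm dist}(f,V)^2\le\sum_{i=0\text{ or }i\ge j}\mu(i)\big(f(i)-q(f)\big)^2\le\bar\kappa_j\,\mathcal E(f).
$$

Hence $\kappa_j\le\bar\kappa_j$.

**Step 2: unseen traps cause errors.** At each step, the probability of a refresh into trap $j$ is $\mu(j)/\bar\kappa_j=\epsilon/T$. So a clean trajectory visits $j$ with probability at most $\mu(j)+\epsilon\le2\epsilon$.

Draw $v$ uniformly, and set ${\rm Err}=\sum_{j=1}^b\mu(j)(1-\hat\pi(v_j|j))\in[0,z]$. Then $R(\hat\pi)\ge{\rm Err}$. Suppose that for each trap $j$ there is an event of probability at least $7/8$, independent of $v$, on which the data are independent of $v_j$. Then $\mathbb E\,{\rm Err}\ge7z/16$, and therefore

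$$
\Pr({\rm Err}\ge z/4)\ge1/4. \tag{13}
$$

**Step 3: the oracle term.** Use idle poisoning with

$$
b=D,\qquad \epsilon=\min\Big\{\frac1{16(M+n)},\frac T{2\bar\Gamma(D)}\Big\}.
$$

The data involve $v_j$ only if a clean trajectory visits $j$. This has probability at most $2\epsilon(M+n)\le1/8$. So (13) holds with $z=\min\big\{\frac{\bar\Gamma(D)}{16(M+n)T},\frac12\big\}$.

**Step 4: the price of poisoning.** Assume $x=\min\{D,M\lambda\}>0$, and take

$$
b=\lceil x\rceil,\qquad\epsilon=\min\Big\{\frac x{16Mb},\frac T{2\bar\Gamma(b)}\Big\}.
$$

A state path that visits $F$ distinct traps admits $2^F$ action sequences, so $S=\mathbb E\,2^F$. The path starts in a trap with probability $z\le\epsilon b$. Given the past, each step refreshes into a trap with probability at most $(\epsilon b/T)/\mu(0)\le2\epsilon b/T$. Thus

$$
S\le(1+\epsilon b)(1+2\epsilon b/T)^{T-1}\le e^{3\epsilon b}\le e^\lambda=1/\beta .
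$$

Envelope poisoning is therefore valid, and it makes $\mathcal D$ independent of $v$. The reference set visits a given trap with probability at most $2\epsilon M\le1/8$. Also $x\bar\Gamma(b)/b\ge\bar\Gamma(x)/2$. So (13) holds with $z\ge\min\big\{\frac{\bar\Gamma(x)}{32MT},\frac12\big\}$.

Choose the construction for the larger term of $\bar{\mathcal R}$. Then $z/4\ge\min\{1,\bar{\mathcal R}\}/256$, and (13) holds for some fixed $v$. ∎

**Discussion.** Fix any $\delta<1/4$. Theorems 3 and 4 show that $\min\{1,\bar{\mathcal R}\}$ is the minimax risk at confidence $1-\delta$, up to constants. The worst case is over classes of size at most $2^D$ and systems with $\kappa_j\le\bar\kappa_j$. Even an unlimited log can leave $\min\{D,M\lambda\}$ bits of the policy undetermined, and the worst attack places these bits on the slowest modes.

## V. Consequences

### A. Dynamics-Specific Analysis

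**Mixing systems.** Consider continuing data with $\sup_s{\rm TV}(K^u(s,\cdot),\mu)\le1/16$. The operator $f\mapsto K^uf-\mu(f)$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation its norm on $L^2$ is at most $1/2$. Hence $\kappa_1\le2u$, and

$$
R(\hat\pi)\le C_\delta\,\frac uT\Big(\frac D{M+n}+\log\frac1{1-\alpha}\Big).
$$

This holds already for $M=1$, with any policy class and any $\alpha<1$.

**Several operating regimes.** Suppose the states split into $k$ invariant sets, each mixing as above. Taking $V$ to be the span of their indicators gives $\kappa_k\le2u$. The price of poisoning is at most

$$
\frac{k-1}M+\frac{2u\lambda}T .
$$

The verification budget thus scales with the number of regimes, which the learner need not know.

**Episodic tasks.** Suppose functions of $s_t$ and $s_{t+u}$ have correlation at most $1/2$. Split $f$ into its mean at each time and a remainder. The remainder has squared norm at most $2u\,\mathcal E(f)$. The mean is within squared distance $C(T/j)\,\mathcal E(f)$ of a step function on $j$ nearly equal time blocks. Hence $\kappa_j\le C(u+T/j)$, and the price is at most $C[u\lambda/T+\log(1+M\lambda)/M]$.

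**Isolated transitions.** For $T=1$ and $\alpha\ge1/2$, the minimax risk is of order $\min\{1,D/M\}$. The reference set achieves this alone. Against a poisoned majority, the worst-case value of the log therefore comes entirely from its grouping into trajectories.

### B. Return Analysis

Suppose the action values $Q_t^\pi(s,\cdot)$ oscillate by at most $\Lambda$ for all $\pi\in\Pi$, $s$, and $t$. This is a recoverability condition in the spirit of [23]. The performance difference identity bounds the loss in return by $\Lambda T\int{\rm TV}(\pi^\star,\hat\pi)\,d\mu$. This is at most $\Lambda T\sqrt{R(\hat\pi)}$ in general, and at most $\Lambda TR(\hat\pi)$ for a deterministic expert.

In Theorem 4, the reward $\mathbf 1\{a=\pi^\star(s)\}$ has $\Lambda=1$, and the loss in return is at least $T\cdot{\rm Err}$. For deterministic experts and $\Lambda=1$, the minimax loss in return is therefore of order $T\min\{1,\bar{\mathcal R}\}$.

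### C. Comparison with Density-Ratio Weighting

Take envelope poisoning as in Step 4 of Theorem 4, with $\bar\kappa_j\equiv1$, $\alpha\ge1/2$, and $D\ge M\lambda$. The states are independent and $z=\min\{\lambda/(16T),1/2\}$. Let $z'$ be the mass of the traps missed by the reference set, so $\mathbb Ez'\ge7z/8$.

Flipping $v$ on the missed traps preserves its posterior probability. It moves $p_v$ by $1-(1-z')^T$ in total variation. By the triangle inequality and concavity, every estimate $\hat w$ of the ratio $w^\star=p_v/p$ satisfies

$$
\mathbb E\,\|\hat w-w^\star\|_{L^1(p)}\ge\tfrac78\big(1-(1-z)^T\big)\ge\tfrac1{30}
$$

for all $N$ and $T$. The discriminator and clipping terms in [1] enter through an upper bound on this $L^1$ error. On average, the guarantee of [1] therefore stays at a constant fraction of the range of the loss. On the same instances, Theorem 3 gives risk at most $C_\delta\lambda/T$ once $n\ge D$.

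### D. Unknown Contamination Rate

Let $M\ge2$. Using half of the reference set, run the learner of Theorem 3 for every $\lambda'$ in

$$
\{2^i/M:1\le 2^i<M\}\cup\{1,2,\dots,\lceil\log(N+2)\rceil\}.
$$

Return the winner of these outputs on the other half.

If the grid reaches $\lambda$, it contains some $\lambda'\ge\lambda$ with $\lambda'\le\min\{2\lambda+1/M,\lambda+1\}$. Otherwise $n\le1$, and the last run is BC on reference data, which attains (T3). Selection among these $O(\log(M+N))$ policies is analyzed as in Step 3 of Theorem 2. So (T3) holds without knowledge of $\alpha$, with the additional term

$$
C_\delta\,\frac{\Gamma(\log\log(M+N+16))}{MT}.
$$

## VI. Conclusions

This paper determined the minimax risk of imitation from a poisoned log and a verified reference set. The log pays for the complexity of the policy class. The reference set pays for about $\log\frac1{1-\alpha}$ nats per trajectory, at a cost set by the slowest modes of the closed loop. Trajectory weighting is thus statistically optimal, even where density-ratio estimation is impossible.

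The results are information-theoretic, and they assume independent draws from the contaminated law. The lower bound is a worst case over systems with given bounds on their relaxation times. Efficient algorithms, adversaries who see the realized log, and sharp rates for each individual system remain open.
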